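# Finding a Stable Allocation in Polymatroid Intersection with $O(n^2\log n)$ Capacity Computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwata and Yokoi showed that a stable allocation for two ordered polymatroids on $n$ elements, optimal for one side, can be found in $O(n^3\gamma)$ time, where $\gamma$ is the cost of computing one saturation or exchange capacity. We find the same allocation in $O(n^2\gamma\log n+n^3)$ time, for integer or real rank functions. The improvement rests on a locality property: when the exchanges are viewed as arcs of a network, using one arc disturbs only those currently relevant arcs that enter the same node.

We also show that $O(n^2\log n)$ capacity computations and $O(n^6)$ other operations suffice to describe all stable allocations and to minimize a linear cost over them. For this minimization problem we prove that $\Omega(n^2)$ capacity or rank queries are necessary, even with randomization. Its query complexity is thus determined up to a logarithmic factor.

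## 1 Introduction

The deferred acceptance algorithm of Gale and Shapley [9] finds a stable marriage in one pass through the preference lists. When contracts carry quantities, as in the model of Baïou and Balinski [2], the same proposals and rejections may recur many times. Dean and Munshi [3] nevertheless solved that model within a logarithmic factor of one pass. Iwata and Yokoi [12] replaced its quotas by polymatroid constraints and gave a strongly polynomial algorithm, whose bound is cubic in the number of contracts even if each polymatroid computation has unit cost.

This paper reduces the number of polymatroid computations to nearly quadratic, and shows that the same number suffices to optimize over all stable allocations.

**Problem Description** Let $E$ be a set of $n\ge2$ elements. An *ordered polymatroid* $(E,g,\succ)$ consists of a monotone submodular *rank function* $g:2^E\to\mathbf R$ with $g(\emptyset)=0$ and a total order $\succ$, in which larger elements are better. Write $z(A)=\sum_{e\in A}z(e)$ and
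$$\mathbf P(g)=\{z\in\mathbf R^E\mid z\ge\mathbf 0,\ z(A)\le g(A)\ \text{for all }A\subseteq E\}.$$
The notation $A\succeq e$ means that $p\succeq e$ for all $p\in A$, and likewise for $A\succ e$. An element $e$ is *$g$-dominated* at $z\in\mathbf P(g)$ if some $A\subseteq E$ satisfies $e\in A$, $A\succeq e$, and $z(A)=g(A)$.

**Definition 1.1** ([12])**.** Given $(E,h,\succ_{\rm H})$ and $(E,f,\succ_{\rm F})$, a vector $z\in\mathbf P(h)\cap\mathbf P(f)$ is a *stable allocation* if each element is $h$-dominated or $f$-dominated at $z$.

A vector $z$ is *$\succ$-preferable* to $z'$ if $z(E_{\succeq e})\ge z'(E_{\succeq e})$ for all $e$, where $E_{\succeq e}=\{p\in E\mid p\succeq e\}$. A stable allocation is *$\succ_{\rm H}$-optimal* if it is $\succ_{\rm H}$-preferable to all stable allocations.

As in [12], the polymatroids are accessed through *capacity computations*. Let $\chi_u$ be the unit vector of $u$. Given $z\in\mathbf P(g)$, such a computation returns the longest feasible step from $z$ in a direction $\chi_u$ (the saturation capacity) or $\chi_u-\chi_v$ (the exchange capacity). It takes time $\gamma$. Arithmetic operations and comparisons take unit time.

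**Our Contribution** To our knowledge, the best previous bound for finding a stable allocation is the $O(n^3\gamma)$ of [12]. We prove the following.

1. The $\succ_{\rm H}$-optimal stable allocation can be found with $O(n^2\log n)$ capacity computations and $O(n^3)$ other operations (Theorem 6.2). If $\gamma=\Omega(n)$, as when the routine reads its argument, the time is $O(n^2\gamma\log n)$, a gain of a factor $n/\log n$.
2. If only rank oracles are available and capacities are obtained by submodular function minimization, the logarithm can be removed. The time is then that of $O(n^2)$ minimizations on $n$ elements, instead of $O(n^3)$. This assumes a routine that returns the maximal minimizer and whose time bound satisfies a mild growth condition (Theorem 6.3).
3. With $O(n^2\log n)$ capacity computations and $O(n^6)$ other operations, one can describe all stable allocations and find one of minimum linear cost (Theorem 7.6).
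4. Finding a minimum-cost stable allocation requires $\Omega(n^2)$ capacity or rank queries (Theorem 8.1).

The lower bound concerns cost minimization only. We do not know whether a single stable allocation can be found with $o(n^2)$ capacity computations.

**Related Stable Matching Models** The model contains Fleiner's matroid kernels, whose polytope is described in [7]. It is contained in the choice function model of Alkan and Gale [1], and its integer version is contained in the discrete-concave model of Eguchi, Fujishige, and Tamura [5]. Our results do not address these larger models.

Describing stable matchings by rotations is due to Irving and Leather [10], and the resulting reduction of cost minimization to a minimum cut is due to Irving, Leather, and Gusfield [11]. The method was extended to bipartite allocations in [3] and to choice functions on sets by Faenza and Zhang [6]. For integer choice functions, Karzanov [14] builds the rotation poset in pseudopolynomial time, and in weakly polynomial time under a "gapless" condition. Section 7 follows this line of work and borrows the notions of routes and closed functions used in [14]. Its new content is a strongly polynomial construction for real polymatroids with a nearly optimal number of queries.

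**Related Polymatroid Algorithms** The algorithm of [12] makes $O(n^2)$ augmentations and computes up to order $n$ capacities for each. We keep its monotone pointers and the substance of its invariants. Lemmas 2.1 and 2.2 below are versions of its Lemmas 2.2, 2.5, and 2.6, and Lemma 4.1 is a single-exchange form of its Lemmas 4.1 and 4.2. Working with excesses comes from preflow algorithms [13], and keeping one vector for each polymatroid follows Fujishige and Zhang [8].

Dean and Munshi [3] obtained their bound with the dynamic trees of Sleator and Tarjan [16]. In a bipartite network, capacities are read directly from the current allocation. In a polymatroid, one exchange can alter many capacities by unknown amounts. We show that one stored capacity per node can always be kept exact without recomputation. We then bound the number of replacements of stored capacities by the heavy–light counting argument of [16]. No dynamic tree data structure is needed.

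**Organization** Section 2 collects facts on capacities. Section 3 states the algorithm, and Section 4 proves its invariants. Sections 5 and 6 treat correctness and running time. Section 7 describes all stable allocations, and Section 8 proves the lower bound.

## 2 Capacities

We add a new element $o$, put $V=E\cup\{o\}$ and $\chi_o=\mathbf 0$, and make $o$ the worst element of every order. For an ordered polymatroid $(E,g,\succ)$ and $z\in\mathbf R^E$, define the *slack* of $A\subseteq V$ by
$$\sigma_z(A)=\begin{cases}g(A)-z(A)&(o\notin A),\\ z(E\setminus A)&(o\in A).\end{cases}$$
Then $z\in\mathbf P(g)$ if and only if $\sigma_z\ge0$. The function $\sigma_z$ is submodular. Indeed, it equals $g-z$ if we set $z(o)=g(E)-z(E)$ and $g(A)=g(E)$ for $A\ni o$, and this extension of $g$ is submodular because $g$ is monotone.

Let $z\in\mathbf P(g)$. A subset of $V$ is *tight* if its slack is zero; in particular, $\emptyset$ and $V$ are tight. Submodularity and nonnegativity give
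$$\sigma_z(A\cap L)\le\sigma_z(A),\qquad \sigma_z(A\cup L)\le\sigma_z(A)\qquad(A\subseteq V,\ L\text{ tight}).\tag{1}$$
Hence tight sets are closed under union and intersection. Let $K_g(z,u)$ be the smallest tight set containing $u\in V$. An element $e\in E$ is $g$-dominated at $z$ exactly when $K_g(z,e)\succeq e$.

Let $u,v\in V$ be distinct. Adding $\alpha(\chi_u-\chi_v)$ to $z$ lowers the slack of $A$ by $\alpha$ if $u\in A\not\ni v$, raises it by $\alpha$ if $v\in A\not\ni u$, and otherwise leaves it unchanged. Therefore
$$c_g(z,u,v):=\max\{\alpha\mid z+\alpha(\chi_u-\chi_v)\in\mathbf P(g)\}=\min\{\sigma_z(A)\mid u\in A\not\ni v\}.\tag{2}$$
This is an exchange capacity if $u,v\in E$, a saturation capacity if $v=o$, and $z(v)$ if $u=o$. It is positive if and only if $v\in K_g(z,u)$.

### 2.1 Effect of an Exchange

**Lemma 2.1.** Let $z'=z+\alpha(\chi_u-\chi_v)$ with $0<\alpha\le c_g(z,u,v)$. Then $c_g(z',u,v)=c_g(z,u,v)-\alpha$. Moreover, if $c_g(z',p,q)\ne c_g(z,p,q)$, then $v\in K_g(z,p)$ and $q\in K_g(z,u)$.

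*Proof.* The first claim follows from (2). For the second, note that $v\in K_g(z,u)$.

Suppose that $v\notin L:=K_g(z,p)$. Then $u\notin L$, so $\sigma_z$ and $\sigma_{z'}$ agree on the subsets of $L$, and $L$ is tight at both vectors. By (1), the minima defining $c_g(z,p,q)$ and $c_g(z',p,q)$ can be restricted to these subsets, so they are equal.

Suppose that $q\notin L:=K_g(z,u)$. Then $u,v\in L$, and the same argument applies to the supersets of $L$. □

### 2.2 Comparing Two Vectors

**Lemma 2.2.** Let $z,z'\in\mathbf P(g)$, and suppose that every $e$ with $z(e)<z'(e)$ is $g$-dominated at $z$.

**(a)** The vector $z$ is $\succ$-preferable to $z'$. In particular, $z(E)\ge z'(E)$.

**(b)** No $e$ with $z'(e)<z(e)$ is $g$-dominated at $z'$.

*Proof.* For $B\subseteq E$, let $A_B$ be the union of the sets $K_g(z,p)$ over all $p\in B$ with $z(p)<z'(p)$. It is a subset of $E$, it is tight at $z$, and $z\ge z'$ on $B\setminus A_B$.

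(a) For $B=E_{\succeq e}$ we have $A_B\subseteq B$ and $z(A_B)=g(A_B)\ge z'(A_B)$. Hence $z(B)\ge z'(B)$.

(b) Suppose that $z'(e)<z(e)$ and $B:=K_g(z',e)\succeq e$. Put $A=A_B$. Every $p$ in the definition of $A$ satisfies $p\succ e$, so $e\notin A$. Thus $z(B\setminus A)>z'(B\setminus A)$. This contradicts
$$z(B\setminus A)\le g(A\cup B)-g(A)\le g(B)-g(A\cap B)\le z'(B\setminus A).\qquad\square$$

## 3 Algorithm

A *state* is a triple $(x,y,r)$ with $x\in\mathbf P(h)$, $y\in\mathbf P(f)$, and $r\in[0,1]^E$. One may read $x$ as the amounts offered and $y$ as the amounts accepted. The *excess* of $e$ is $x(e)-y(e)$. We write $R=\{e\in E\mid r(e)=1\}$ and $D=E\setminus R$. The vector $r$ serves only to treat a transfer from $D$ to $R$ like any other update.

We use a fixed directed multigraph on $V$. No arc leaves $o$. The arcs leaving $e\in E$ form a *list* made of the three groups below, in the order shown. In a given state, each arc $a$ has a *capacity* $\kappa(a)$, and we can *push* an amount $\alpha\le\kappa(a)$ along it.

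| Arcs leaving $e$ | Capacity | Effect of pushing $\alpha$ |
|---|---|---|
| *F-arcs* $(e,w)$ for $w\prec_{\rm F}e$, from worst to best in $\succ_{\rm F}$ | $c_f(y,e,w)$ | $y\leftarrow y+\alpha(\chi_e-\chi_w)$ |
| the *loop* $(e,e)$ | $1-r(e)$ | $r(e)\leftarrow r(e)+\alpha$ |
| *H-arcs* $(e,w)$ for $w\ne e$, from best to worst in $\succ_{\rm H}$ | $c_h(x,w,e)$ if $w\notin R$, and $0$ if $w\in R$ | $x\leftarrow x+\alpha(\chi_w-\chi_e)$ |

Here $w$ ranges over $V$, so each list begins and ends with an arc to $o$. Let $M=O(n^2)$ be the number of arcs. In all three cases, a push along $(e,w)$ changes $x-y$ by $\alpha(\chi_w-\chi_e)$. Paths and cycles are directed and simple, and a loop counts as a cycle.

Each $e\in E$ has a *cursor*, initially the first arc of its list. To *advance* the cursor is to replace it by the next arc, or to remove it at the end of the list. Each $w\in V$ has a *cache*, initially empty, which holds one arc entering $w$ and a number $\mathrm{val}(w)$. The following procedure acts on a path or cycle $W$ of cursors, and does nothing if $W$ has no arcs.

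**Procedure** $\mathsf{Send}(W,\beta)$

1. For each arc $a$ of $W$, with head $w$: if $a$ is not in the cache of $w$, put it there and compute $\mathrm{val}(w)\leftarrow\kappa(a)$. We call this a *miss*.
2. Let $\alpha$ be the minimum of $\beta$ and the values $\mathrm{val}(w)$ at the heads of the arcs of $W$.
3. If $\alpha>0$, push $\alpha$ along the arcs of $W$ in order, and subtract $\alpha$ from each of these values.
4. Advance every cursor of $W$ whose head $w$ has $\mathrm{val}(w)=0$.

**Algorithm 1** Find the $\succ_{\rm H}$-optimal stable allocation

1. Set $x,y,r\leftarrow\mathbf 0$. For each $e\in E$, from best to worst in $\succ_{\rm H}$, set $x(e)\leftarrow c_h(x,e,o)$.
2. While some $e\in E$ has positive excess:
   - Follow the cursors from $e$ to the first node $w$ that has no cursor or lies on a cycle of cursors. Let $P$ be this path, possibly with $w=e$.
   - Call $\mathsf{Send}(P,\,x(e)-y(e))$.
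   - If $w$ lies on a cycle $Q$ of cursors and has positive excess, call $\mathsf{Send}(Q,\infty)$.
3. Return $x$.

## 4 Invariants

A state is *valid* if it satisfies the following two conditions.

**(H)** Every element of $D$ is $h$-dominated at $x$.

**(F)** Every element of $R$ is $f$-dominated at $y$.

An arc is *reached* if all earlier arcs of its list have capacity zero. A reached arc is *active* if its own capacity is positive, and *exhausted* otherwise. At most one active arc leaves each node.

We use three immediate facts. The head of an active F-arc leaving $u$ is the $\succ_{\rm F}$-worst element of $K_f(y,u)$. An element is $f$-dominated at $y$ if and only if its loop is reached. The tail of a reached H-arc lies in $R$.

**Lemma 4.1 (Locality).** In a valid state, push $\alpha$ along an active arc $a$, where $0<\alpha\le\kappa(a)$. Then the new state is valid, and $\kappa(a)$ decreases by $\alpha$. Exhausted arcs remain exhausted. Active arcs whose head differs from that of $a$ remain active and keep their capacities.

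*Proof.* The change of $\kappa(a)$ follows from Lemma 2.1, or from the definition if $a$ is a loop. Besides validity, it suffices to prove this claim: *a reached arc whose capacity changes is active and has the same head as $a$.* All terms refer to the state before the push.

*Case 1: $a=(u,v)$ is an F-arc.* Only F-arcs are affected. Let $(p,q)$ be a reached F-arc whose capacity changes. Lemma 2.1 gives $q\in K_f(y,u)$, so $p\succ_{\rm F}q\succeq_{\rm F}v$. Thus the F-arc $(p,v)$ exists, and it equals or precedes $(p,q)$. Lemma 2.1 also gives $v\in K_f(y,p)$, so $(p,v)$ has positive capacity. As $(p,q)$ is reached, the two arcs coincide, which proves the claim. The F-arcs leaving $R$ are exhausted and remain so, which preserves (F). Condition (H) is unaffected.

*Case 2: $a=(v,u)$ is an H-arc.* Then $v\in R$ and $u\notin R$, and only H-arcs are affected. Suppose that $c_h(x,p,q)$ changes, where $p\in V\setminus R$. By Lemma 2.1,
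$$v\in K_h(x,p),\qquad q\in K_h(x,u).$$
The first relation says that the H-arc $(v,p)$ has positive capacity. As $a$ is active, $u\succeq_{\rm H}p$. The second gives $q\succeq_{\rm H}u$, by (H) or because $u=o$. Hence no $c_h(x,p,q)$ with $p\in D$ and $q\prec_{\rm H}p$ changes, and (H) is preserved. Condition (F) is unaffected.

Suppose in addition that the H-arc $(q,p)$ is reached. Then $q\in R$, so $q\ne u$. The H-arc $(q,u)$ has positive capacity and equals or precedes $(q,p)$. The two arcs therefore coincide, which proves the claim.

*Case 3: $a=(e,e)$ is a loop.* Then $e$ is $f$-dominated at $y$, so moving it to $R$ preserves validity. Apart from $a$, only H-arcs with head $e$ and positive capacity can be affected. □

**Lemma 4.2.** The following conditions hold after Step 1 of Algorithm 1. They are preserved by $\mathsf{Send}$ and by advancing a cursor of capacity zero.

- The state is valid.
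- Every arc that a cursor has passed is exhausted.
- If the cache of $w$ holds $a$, then $a$ is reached and $\mathrm{val}(w)=\kappa(a)$.

*Proof.* Just after $x(e)$ is set in Step 1, some tight set $A\subseteq E$ contains $e$. At that time $x$ vanishes outside $E_{\succeq_{\rm H}e}$, so $A\cap E_{\succeq_{\rm H}e}$ is tight by monotonicity. It stays tight as $x$ grows. Thus (H) holds, and the other conditions are vacuous.

Advancing a cursor of capacity zero clearly preserves the conditions. In $\mathsf{Send}$, the values used in Step 2 are the true capacities. If $\alpha>0$, all arcs of $W$ are therefore active. Their heads are distinct, so Lemma 4.1 applies to each push in turn. A push into $w$ uses the arc cached at $w$, whose value is updated correctly, and it leaves the capacities of all other cached arcs unchanged. □

## 5 Correctness

**Lemma 5.1.** Step 2 of Algorithm 1 has at most $2M+n$ iterations.

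*Proof.* At most $M$ iterations advance a cursor. Each of them increases the number of elements with positive excess by at most one.

In any other iteration, the whole excess of $e$ arrives at $w$. Suppose that $w\ne o$. Then $x(w)>y(w)\ge0$, so the H-arc $(w,o)$ has positive capacity, and $w$ still has a cursor. Hence $w$ lies on a cycle $Q$, and $\mathsf{Send}(Q,\infty)$ advances a cursor, a contradiction. Thus $w=o$, and the number of elements with positive excess decreases. There are at most $M+n$ such iterations. □

To prove optimality, fix a stable allocation $z$ and consider the following condition.

**(R)** $x\ge y$, and $x(e)\ge z(e)$ for every $e\in R$.

**Lemma 5.2.** In a valid state satisfying (R), the following hold.

**(a)** The vector $x$ is $\succ_{\rm H}$-preferable to $z$.

**(b)** Every $e$ with $z(e)<x(e)$ is $f$-dominated at $z$.

**(c)** Every $e$ that is $f$-dominated at $y$ satisfies $y(e)\ge z(e)$.

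*Proof.* An element with $x(e)<z(e)$ lies in $D$, so it is $h$-dominated at $x$. Lemma 2.2 gives (a). It also shows that an element with $z(e)<x(e)$ is not $h$-dominated at $z$, and (b) follows by stability. Since $y\le x$, (b) allows us to apply Lemma 2.2(b) to the pair $z,y\in\mathbf P(f)$. This gives (c). □

**Theorem 5.3.** Algorithm 1 returns the $\succ_{\rm H}$-optimal stable allocation. The output is integral if $h$ and $f$ are integer-valued.

*Proof.* Call a push along an active arc *covered* if its amount is at most the excess of the tail. The pushes of $\mathsf{Send}(P,\cdot)$ are covered. For $\mathsf{Send}(Q,\infty)$, divide $\alpha$ into finitely many pieces, each at most the excess of $w$, and push them around $Q$ one after another, starting at $w$. By Lemma 4.1 this is a sequence of covered pushes, and it leads to the same state. The division is used only in this proof.

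Covered pushes preserve $x\ge y$. The algorithm therefore stops with $x=y$, and this vector is stable by (H) and (F).

Let $z$ be any stable allocation. Condition (R) holds initially, and we check that a covered push preserves it. An F-arc changes neither $x$ nor $R$. If the arc is a loop or an H-arc, its tail $e$ is $f$-dominated at $y$, so $y(e)\ge z(e)$ by Lemma 5.2(c). After the push we still have $x(e)\ge y(e)\ge z(e)$. No other element enters $R$, and no other coordinate of $x$ decreases. Thus (R) holds at the end, and Lemma 5.2(a) gives optimality.

If $h$ and $f$ are integer-valued, then (2) shows inductively that all amounts pushed by the algorithm are integers. □

## 6 Complexity

### 6.1 Capacity Oracles

**Lemma 6.1.** Suppose that $\mathsf{Send}$ is called $S$ times, each time on a cycle of cursors or on a path of cursors that contains no arc of such a cycle. Cursors may also be advanced between the calls. Then there are $O((S+M)\log n)$ misses.

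*Proof.* For the analysis, maintain a forest $T$ on $V$ that consists of all cursors except one arc from each cycle of cursors. Its arcs point toward the roots. An advance changes $T$ by at most one deletion and two insertions. Namely, we delete the old cursor, insert the omitted arc of a cycle that has been broken, and insert the new cursor unless it closes a cycle.

Let $\mathrm{size}(w)$ be the number of nodes in the subtree of $T$ rooted at $w$. An arc $(e,w)$ of $T$ is *heavy* if $2\,\mathrm{size}(e)>\mathrm{size}(w)$, and *light* otherwise. At most one heavy arc enters each node, and a path in $T$ has at most $\ell:=\log_2(n+1)$ light arcs. Let $\Phi$ be the number of heavy arcs that are not in a cache. Initially $\Phi\le n$.

Inserting $(e,w)$ increases the sizes only on the path from $w$ to its root. An arc that becomes heavy is the new arc or a formerly light arc of this path. So $\Phi$ grows by at most $\ell+1$.

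Deleting $(e,w)$ decreases the sizes on the path from $w$ to its root by a common amount. No light arc of this path becomes heavy. An arc that becomes heavy therefore enters the path from outside. Its head is $w$ or the head of a path arc that is light after the deletion. Again $\Phi$ grows by at most $\ell+1$.

The argument of $\mathsf{Send}$ is a path of $T$ together with at most one more arc. Hence there are at most $S(\ell+1)$ misses on arcs that are not heavy, and each raises $\Phi$ by at most one. A miss on a heavy arc lowers $\Phi$ by one, because the arc it evicts has the same head and is not heavy. Since $\Phi\ge0$, there are at most $n+(3M+S)(\ell+1)$ misses on heavy arcs. □

**Theorem 6.2.** The $\succ_{\rm H}$-optimal stable allocation can be found with $O(n^2\log n)$ capacity computations, in total time $O(n^2\gamma\log n+n^3)$. If each of the two polymatroids is given as a direct sum of parts with at most $d$ elements, then $O(nd\log n)$ capacity computations suffice.

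*Proof.* Step 1 of Algorithm 1 computes $n$ capacities. By Lemmas 5.1 and 6.1, Step 2 computes $O(M\log n)$ capacities. Each of its $O(M)$ iterations takes $O(n)$ further operations.

In a direct sum, the intersection of a tight subset of $E$ with a part is tight. So $K_g(z,u)$ lies in the part of $u$ whenever it avoids $o$. It follows that an active F-arc with head in $E$ stays within a part of $f$. By (H), an active H-arc with head in $E$ stays within a part of $h$. The other F-arcs and H-arcs with head in $E$ are exhausted as soon as they are reached, so the cursors can skip them. This replaces $M$ by $O(nd)$. □

### 6.2 Rank Oracles

Suppose now that $h$ and $f$ are given by evaluation oracles. Consider submodular functions on at most $k$ elements whose evaluation takes one oracle call and $O(k)$ operations. Let $\mu(k)$ bound the time for finding the minimum value and the maximal minimizer of such a function. We assume that $\mu(k)\ge k^2$ and that $\mu(k)/k$ is nondecreasing. By (2) we can take $\gamma=O(\mu(n))$, and the bound of [12] becomes $O(n^3\mu(n))$.

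**Theorem 6.3.** Under these assumptions, the $\succ_{\rm H}$-optimal stable allocation can be found in $O(n^2\mu(n))$ time.

*Proof.* Modify Algorithm 1 so that, initially and after each $\mathsf{Send}$, every exhausted cursor is advanced until it is active or removed. Sections 4 and 5 remain valid. Testing the new cursor positions takes $O(M\mu(n))$ time in total. It remains to compute the capacities on $W$, and to identify the cursors exhausted by $\mathsf{Send}(W,\beta)$, in $O(\mu(n))$ time per call.

If $W$ is a loop at $w$, these cursors are the loop and the H-arcs entering $w$. Otherwise $W$ contains no loop. Fix an arc of $W$ with head $w$, and let $B$ be the set of tails of the active arcs of the same type that enter $w$. Define sets $L\subset U$ as follows.

- For an F-arc, let $L=\{p\in V\mid K_f(y,p)\succ_{\rm F}w\}$, and define $U$ with $\succeq_{\rm F}$ in place of $\succ_{\rm F}$. Each is the union of the sets $K_f(y,p)$ of its members, so both are tight.
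- For an H-arc, let $L$ be the union of the sets $K_h(x,p)$ over $p\in V\setminus R$ with $p\succ_{\rm H}w$, and define $U$ with $\succeq_{\rm H}$. Both are tight.

Label each node with the head of its active arc of the type under consideration, or with itself if it has none. For H-arcs, leave a node of $R$ without an active arc unlabeled. Then $L$ consists of the nodes with a label better than $w$, and $U$ of those with a label at least as good as $w$; for H-arcs this uses (H). The two ends of an active arc of this type have the same label. Hence $U\setminus L=B\cup\{w\}$, both sets can be read from the cursors, and both remain tight during the call.

For $X\subseteq B$, let $\varphi(X)$ be the slack of $L\cup X$ at $y$ for an F-arc, and the slack of $U\setminus X$ at $x$ for an H-arc. This function is submodular and nonnegative, with $\varphi(\emptyset)=0$. By (1) and (2), both before and after the pushes,
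$$\kappa((e,w))=\min\{\varphi(X)\mid e\in X\subseteq B\}\qquad(e\in B).$$
One minimization before the pushes gives the required capacity. The maximal minimizer of $\varphi$ after the pushes is the set of $e\in B$ whose cursor has become exhausted. By Lemma 4.1, doing this for each arc of $W$ finds all exhausted cursors.

The sets $B$ for different arcs of $W$ are disjoint. The call therefore takes $\sum_B2\mu(|B|)+O(n^2)=O(\mu(n))$ time. □

## 7 Rotations

In this section all states are valid and satisfy $x=y$, unless stated otherwise. Each such state gives a stable allocation $x$. Let $s_0$ be the final state of Algorithm 1, and let $x_0$ be its allocation.

### 7.1 Routes

A *rotation* at a state is a cycle $Q$ of active arcs. Distinct rotations at one state have no common node. Let $\kappa(Q)$ be the least capacity on $Q$, and let $\chi_Q$ be the sum of $\chi_u-\chi_v$ over the H-arcs $(v,u)$ of $Q$. For a loop, $\chi_Q=\mathbf 0$.

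A *move* $(Q,\alpha)$, with $0<\alpha\le\kappa(Q)$, pushes $\alpha$ around $Q$. It adds $\alpha\chi_Q$ to both $x$ and $y$. It is *saturating* if $\alpha=\kappa(Q)$. A *route* is a finite sequence of moves, and it is *complete* if its final state has no rotation. The *weight* of a route assigns to each cycle the total amount pushed around it. The initial state and the weight determine the final state.

**Lemma 7.1.** A move $(Q,\alpha)$ has the following properties.

**(a)** It lowers $\kappa(Q)$ by $\alpha$. If it is saturating, $Q$ is never a rotation again. Otherwise $Q$ remains a rotation.

**(b)** Every other rotation remains a rotation with the same capacity.

**(c)** If the move exhausts an active arc, then it is saturating and $Q$ contains the head of that arc.

*Proof.* Everything follows from Lemma 4.1, except that the move in (c) is saturating. If $Q$ is a loop, a nonsaturating move changes no other capacity. Otherwise $r$ is unchanged, and by (2) every capacity is a nonnegative concave function of $\alpha\in[0,\kappa(Q)]$. If such a function is positive at $0$, it is positive for all $\alpha<\kappa(Q)$. □

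In particular, if $Q$ is a rotation at $s$, every complete route from $s$ gives it weight exactly $\kappa(Q)$.

**Lemma 7.2 (Rearrangement).** Let $\Pi$ and $\Pi'$ be routes from $s$ with weights $\nu$ and $\lambda$. Suppose that $\Pi$ is complete or that $\lambda\le\nu$. Then $\Pi'$ extends to a route $\Pi''$ of weight $\nu$ with the following property: if an arc active at $s$ is exhausted in $\Pi$ by a move on some cycle, then it is exhausted in $\Pi''$ by a move on the same cycle.

*Proof.* We use induction on the length of $\Pi'$. If it is empty, take $\Pi''=\Pi$. Otherwise let $(Q,\alpha)$ be its first move. Under either hypothesis, $\nu(Q)\ge\alpha$.

By Lemma 7.1, $Q$ is a rotation at every state of $\Pi$ up to the last move on $Q$. So a move on $Q$ can be swapped with an immediately preceding move on another cycle $Q'$, without changing the state after the pair. Suppose that an arc active at $s$ becomes exhausted during the pair. By Lemma 7.1(c), in either order this is done by the cycle containing its head, and only one of $Q,Q'$ contains it.

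Use such swaps to bring all moves on $Q$ to the front. Merge them and split off $(Q,\alpha)$ as the first move. An arc active at $s$ is either exhausted by this common first move or still active after it. Apply the induction hypothesis to the remainders of the two routes. □

**Lemma 7.3.** Every stable allocation $z$ is the allocation at the end of some route from $s_0$.

*Proof.* The state $s_0$ satisfies (R) for $z$. We show that, as long as $x\ne z$, there is a move that preserves (R).

If a loop is active, saturate it. This preserves (R) by Lemma 5.2(c). Assume now that no loop is active, so that $R$ contains every element that is $f$-dominated at $x$. Lemma 5.2(a) gives $x(E)\ge z(E)$, while Lemmas 5.2(b) and 2.2(a) give $z(E)\ge x(E)$. Thus $x(E)=z(E)$. Consider the nonempty set
$$X=\{e\in E\mid x(e)\ne z(e)\}\cup\{e\in D\mid e\text{ is }f\text{-dominated at }z\}.$$
We claim that every element of $X$ has an active arc with head in $X$. To test an arc, we push a small $\varepsilon>0$ along it alone. By Lemma 4.1 the resulting state is valid, although its two vectors differ.

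Let $u\in X\cap D$. Its active arc is an F-arc $(u,v)$. Put $y'=x+\varepsilon(\chi_u-\chi_v)$. By Lemma 5.2(b), either $x(u)<z(u)$ or $u$ is $f$-dominated at $z$. Hence, for small $\varepsilon$, every $e$ with $z(e)<y'(e)$ is $f$-dominated at $z$. Lemma 2.2(a) gives $y'(E)\le z(E)$, so $v\ne o$. Since $K_f(x,v)\subseteq K_f(x,u)\succeq_{\rm F}v$, we have $v\in R$, and so $v$ is $f$-dominated at $y'$. Lemma 2.2(b) now gives $z(v)\le y'(v)<x(v)$. Thus $v\in X$.

Let $v\in X\cap R$. Then $x(v)>z(v)\ge0$, so $v$ has an active H-arc $(v,u)$. Put $x'=x+\varepsilon(\chi_u-\chi_v)$. For small $\varepsilon$ we have $x'\ge z$ on $R$, and every element of $D$ is $h$-dominated at $x'$. Lemma 2.2(a) gives $x'(E)\ge z(E)$, so $u\ne o$ and $u\in D$. If $x(u)=z(u)$, then $z(u)<x'(u)$. In that case Lemma 2.2(b) and stability show that $u$ is $f$-dominated at $z$. Thus $u\in X$ in either case.

By the claim, $X$ contains a rotation $Q$. Every $v\in R$ on $Q$ has $\chi_Q(v)=-1$ and $x(v)>z(v)$. Make the largest move on $Q$ that preserves (R). Either it is saturating, or it makes $x(v)=z(v)$ for some $v\in R$, which then stays outside $X$ for good. There are at most $M$ saturating moves and at most $n$ others, so the process ends with $x=z$. □

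**Lemma 7.4.** A complete route $(Q_1,\tau_1),\dots,(Q_m,\tau_m)$ from $s_0$, consisting of $m\le M$ saturating moves, can be found with $O(n^2\log n)$ capacity computations and $O(n^3)$ other operations.

*Proof.* Continue from the end of Algorithm 1 with $Z=\{o\}$. While $Z\ne V$, apply the first of the following rules that is applicable.

1. If some $e\notin Z$ has no cursor, add it to $Z$.
2. If the cursor of some $e\notin Z$ has its head in $Z$, compute its capacity. If this is positive, add $e$ to $Z$. Otherwise advance the cursor.
3. The cursors outside $Z$ now contain a cycle $Q$. Call $\mathsf{Send}(Q,\infty)$, and record the move if its amount is positive.

Each step enlarges $Z$ or advances a cursor. There are thus at most $M+n$ steps, and Lemma 6.1 gives the stated bounds.

A node entering $Z$ has either no active arc or an active arc to a node that entered earlier. By Lemma 4.1 this remains true, because later pushes have their heads outside $Z$. Hence the final state has no rotation. □

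### 7.2 Precedence

Write $[k]=\{1,\dots,k\}$, and let $s_k$ be the state after the first $k$ moves of Lemma 7.4. By Lemma 7.2, every route from $s_0$ uses only the distinct cycles $Q_1,\dots,Q_m$. We regard its weight as a vector $\lambda\in\mathbf R^m$, which satisfies $\mathbf 0\le\lambda\le\tau$. Let $\Lambda$ be the set of these weights, and let $s(\lambda)$ be the final state for $\lambda\in\Lambda$. We say that $\lambda$ *fills* $I\subseteq[m]$ if $\lambda_i=\tau_i$ for all $i\in I$.

**Lemma 7.5.** With $O(n^2\log n)$ capacity computations and $O(n^6)$ other operations, one can find sets $N_k\subseteq[k-1]$, for $k\in[m]$, such that every $\lambda\in\Lambda$ satisfies
$$Q_k\text{ is a rotation at }s(\lambda)\iff\lambda\text{ fills }N_k\text{ and }\lambda_k<\tau_k.\tag{3}$$
When $Q_k$ is a rotation at $s(\lambda)$, its capacity is $\tau_k-\lambda_k$.

*Proof.* Lemma 7.2 gives a complete route of weight $\tau-\lambda$ from $s(\lambda)$. This proves the statement on the capacity. It also shows that no arc of $Q_k$ is exhausted at $s(\lambda)$ if $\lambda_k<\tau_k$, since $Q_k$ is used later. So $Q_k$ is a rotation at $s(\lambda)$ if and only if $\lambda_k<\tau_k$ and all its arcs are reached.

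We proceed by induction on $k$. For every arc $a$ that precedes an arc of $Q_k$ in its list, we construct $N(a)\subseteq[k-1]$ such that
$$a\text{ is exhausted at }s(\lambda)\iff\lambda\text{ fills }N(a)\qquad(\lambda\in\Lambda).\tag{4}$$
Let $N^-(a)$ denote the set constructed for the arc just before $a$, or $\emptyset$ if $a$ is first in its list. Then $a$ is reached at $s(\lambda)$ if and only if $\lambda$ fills $N^-(a)$. Hence $N_k=\bigcup_{a\in Q_k}N^-(a)$ satisfies (3).

Treat the required arcs in list order, omitting those treated for a smaller $k$. Such an arc $a$ is exhausted at $s_{k-1}$. Let $I\subseteq[k-1]$ be the smallest set that includes $N^-(a)$ and includes $N_i$ for each $i\in I$. Starting at $s_0$, make the moves $(Q_i,\tau_i)$ first for $i\in I$ and then for $i\notin I$, each group in increasing order. By (3) for the indices below $k$, this is a route that passes through $s_{k-1}$ and ends at $s_m$. Let $t$ be the state after the first group, and let $\Pi$ be the complete route from $t$ formed by the second group. The arc $a$ is reached at $t$.

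- If $a$ is exhausted at $t$, put $N(a)=N^-(a)$.
- Otherwise $a$ is active at $t$, and it is exhausted in $\Pi$ by the move on some $Q_j$ with $j<k$. Put $N(a)=N^-(a)\cup\{j\}$.

We verify (4). If $\lambda$ does not fill $N^-(a)$, both sides are false. Otherwise $\lambda$ fills $I$, since by (3) a move on $Q_i$ with $i<k$ is possible only after $N_i$ has been filled. Lemma 7.2 then gives a route $\Pi'$ from $t$ to $s(\lambda)$, whose weight agrees with $\lambda$ outside $I$. This settles the first case. In the second case, apply Lemma 7.2 to $\Pi$ and $\Pi'$. In the extended route, $a$ is exhausted by a move on $Q_j$, and by Lemma 7.1(a) and (c) this is the last move on $Q_j$. It belongs to $\Pi'$ if and only if $\lambda_j=\tau_j$. This proves (4).

Along $\Pi$, the capacity of $a$ stays zero once it is zero. Binary search therefore decides the case and finds $j$ with $O(\log n)$ capacity computations. Forming $I$ and the states of $\Pi$ takes $O(m^2+mn)=O(n^4)$ operations. Each of the $M$ arcs is treated at most once, which gives the stated bounds. □

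Call $\lambda\in\mathbf R^m$ *closed* if $\mathbf 0\le\lambda\le\tau$ and $\lambda$ fills $N_k$ whenever $\lambda_k>0$.

**Theorem 7.6.** The stable allocations are exactly the vectors
$$x_0+\sum_{k=1}^m\lambda_k\chi_{Q_k}\qquad(\lambda\text{ closed}),$$
where $m=O(n^2)$. This description, and a stable allocation $z$ minimizing $\langle\omega,z\rangle$ for a given $\omega\in\mathbf R^E$, can be computed with $O(n^2\log n)$ capacity computations and $O(n^6)$ other operations. The minimizer found is integral if $h$ and $f$ are integer-valued.

*Proof.* By (3), every $\lambda\in\Lambda$ is closed. Conversely, for a closed $\lambda$, the moves $(Q_k,\lambda_k)$ with $\lambda_k>0$, in increasing order of $k$, form a route by Lemma 7.5. Lemma 7.3 now gives the description.

If $\lambda$ is closed and $0<\lambda_k<\tau_k$, it stays closed when $\lambda_k$ is replaced by either $0$ or $\tau_k$. One of these replacements does not increase the cost. It therefore suffices to minimize $\sum_{k\in I}\tau_k\langle\omega,\chi_{Q_k}\rangle$ over the sets $I\subseteq[m]$ with $N_k\subseteq I$ for all $k\in I$. This minimum-weight closure problem reduces to a minimum cut problem on $m+2$ nodes [15], which takes $O(m^3)=O(n^6)$ operations [13]. For integer-valued $h$ and $f$, both $x_0$ and $\tau$ are integral. □

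## 8 Lower Bound

We now allow an algorithm to query, for either polymatroid $g$, a rank $g(A)$ or a capacity $c_g(z,u,v)$ at an arbitrary real vector $z$. If $z\notin\mathbf P(g)$, the oracle reports this. Computation between queries is free.

**Theorem 8.1.** Let $n\ge3$ be odd. Suppose that a randomized algorithm makes at most $q$ queries and, on every instance with $n$ elements and real rank functions, returns a minimum-cost stable allocation with probability at least $2/3$. Then $q\ge n^2/32$. This holds even for costs in $\{0,1\}$.

*Proof.* Let $E=[n]$, let $1\succ_{\rm H}2\succ_{\rm H}\dots\succ_{\rm H}n$, and let $\succ_{\rm F}$ be the reverse order. Put $\omega(e)=1$ for even $e$ and $\omega(e)=0$ for odd $e$. Define
$$g(A)=\sum_{i=1}^{|A|}(n+1-i),\qquad\omega^*=\sum_{i=1}^n\lfloor i/2\rfloor.$$
Let $\mathcal J$ be the family of nonempty intervals $J\ne E$ whose endpoints are both odd. Then $|\mathcal J|=(n+1)(n+3)/8-1\ge n^2/8$.

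For $J\in\mathcal J$ and $0<\varepsilon\le1$, obtain $g_J$ from $g$ by adding $\varepsilon$ to the single value $g(J)$. The marginal values of $g$ are at least $1$, and its submodular inequality holds with a margin of at least $1$ for incomparable sets. So $g_J$ is a rank function. We compare the instance $h=f=g$ with the instances $h=f=g_J$.

Call an ordering $e_1,\dots,e_n$ of $E$ *connected* if each prefix $A_i=\{e_1,\dots,e_i\}$ is an interval. For a rank function $g'$, its *greedy vector* is given by $z(e_i)=g'(A_i)-g'(A_{i-1})$, and it lies in $\mathbf P(g')$ [4]. For a connected ordering this vector is stable for $h=f=g'$, because $e_i$ is an endpoint of the tight set $A_i$. When $g'=g$, its cost is $\sum_i\omega(A_i)\ge\omega^*$.

*Every stable allocation $z$ for $g$ costs at least $\omega^*$.* By strict submodularity, the tight subsets of $E$ form a chain. By stability, this chain ends with $E$. If $A\subset A'$ are consecutive members, stability forces each element of $A'\setminus A$ to be the smallest or the largest number in $A'$. Working down from $E$, we see that all members are intervals and that every ordering refining the chain is connected.

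A one-element difference $A'\setminus A$ receives its greedy value. On a two-element difference, the two values of $z$ are at most $n-|A|$ and sum to $2(n-|A|)-1$. Placing the cheaper element first in each such pair gives a connected ordering whose greedy vector costs no more than $z$. This proves the assertion.

*Some stable allocation for $g_J$ costs $\omega^*-\varepsilon$.* List $J$ in increasing order, then the elements above $J$ in increasing order, and then those below $J$ in decreasing order. This ordering is connected, and its costs are $0,1,0,\dots,1,0$. Its greedy vector for $g$ thus costs $\omega^*$. Passing to $g_J$ adds $\varepsilon$ at the last element of $J$, which has cost $0$, and subtracts $\varepsilon$ at the next element, which has cost $1$.

Now run the algorithm on $g$. For a rank query, mark the queried set. For a capacity query at a feasible vector, mark one minimizer in (2). If $J$ is unmarked, all these queries have the same answers for $g_J$.

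Choose $\varepsilon$ so small that, with probability at least $11/12$, every infeasible query of the run violates some constraint by more than $\varepsilon$. Such queries are also infeasible for every $g_J$. Choose $J\in\mathcal J$ that is marked with probability at most $q/|\mathcal J|$.

With probability at least $2/3-1/12-q/|\mathcal J|$, the run on $g_J$ with the same random choices coincides with a successful run on $g$. It then returns a vector of cost at least $\omega^*$, which is not optimal for $g_J$. This probability is at most $1/3$, so $q\ge|\mathcal J|/4\ge n^2/32$. □
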